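# Which time shifts determine the limit value in optimal control with general means?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the limit value theorem of Li, Quincampoix and Renault, a running cost is averaged against probability measures on $\mathbb R_+$ that become invariant in total variation under time shifts. We ask which shifts are really needed. Call $D\subset\mathbb R_+$ *sufficient* if the theorem remains true when asymptotic invariance is assumed only for each shift in $D$.

We prove that an $F_\sigma$ set is sufficient if and only if it carries a probability measure satisfying Cramér's condition. If an $F_\sigma$ set carries none, there is a single sequence of means, asymptotically invariant under that set, along which the control becomes free of charge. This happens in every problem with a compact invariant set and a cost equicontinuous in the state.

Some compact sufficient sets are covered by $O(\log(1/\delta))$ intervals of length $\delta$, and this order is optimal. Some compact sets of Hausdorff dimension one are not sufficient. We also characterize arbitrary sufficient sets, and show that the Cramér criterion fails for $G_\delta$ sets.

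## 1 Introduction

Let a state in $\mathbb R^d$ evolve according to
$$y'(t)=f(y(t),u(t)),\qquad y(0)=y_0,$$
where the control $u$ is a Borel map from $\mathbb R_+$ to a metric space $U$. An *evaluation* is a Borel probability measure $\theta\in\Delta(\mathbb R_+)$. Together with a bounded running cost $g$, it defines the value
$$V_\theta(y_0)=\inf_u\int g\big(y(t,u,y_0),u(t)\big)\,d\theta(t).$$
The uniform law $\bar\theta_T$ on $[0,T]$ gives the Cesàro value.

Li, Quincampoix and Renault [11] study $V_\theta$ by means of the *$s$-total variation*
$$TV_s(\theta)=\sup_{Q\subset\mathbb R_+\text{ Borel}}|\theta(Q)-\theta(Q+s)|,\qquad \overline{TV}_S(\theta)=\sup_{0\le s\le S}TV_s(\theta).$$
A sequence $(\theta^k)$ satisfies their *long-term condition* (LTC) if $\overline{TV}_S(\theta^k)\to0$ for all $S$. They prove that under the LTC a totally bounded sequence $(V_{\theta^k})$ converges uniformly, to a function $V^*$ that does not depend on $(\theta^k)$.

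In discrete time [14] one shift generates all the others. The LTC, by contrast, involves a continuum of shifts. Section 6 of [11] asks whether the uniformity in $s$ can be dropped, and shows that invariance under rational shifts does not give the LTC. This suggests a wider question. For $D\subset\mathbb R_+$, say that $(\theta^k)$ satisfies $\mathrm{LTC}(D)$ if
$$TV_s(\theta^k)\longrightarrow 0\quad\text{for each }s\in D.$$

*For which sets $D$ does the limit value theorem hold under $\mathrm{LTC}(D)$?*

With too few shifts, the values can converge uniformly to a wrong limit.

**Example 1.1.** Take $y'=u-y$ with $y,u\in[0,1]$, and $g=(1-y)^2+u^2$. Under the LTC the values tend to $1/2$ (see Counter-example 4.6). Let $\theta^k$ be uniform on the grid $\frac1{k!}\mathbb Z\cap[0,k)$. This sequence satisfies $\mathrm{LTC}(\mathbb Q_+)$. The control equal to $0$ on the grid and to $1$ elsewhere drives $y$ to $1$ without paying for the effort. Hence $V_{\theta^k}\to0$.

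Our main result, Theorem 4.1, says that for every $F_\sigma$ set $D$ exactly one of two things happens.

- The set carries a probability $\nu$ with $\limsup_{\xi\to\infty}|\hat\nu(\xi)|<1$. Then $\overline{TV}_1(\theta)\le C\int TV_s(\theta)\,d\nu(s)$ for all $\theta$, and the theorem of [11] holds under $\mathrm{LTC}(D)$.
- Some absolutely continuous sequence satisfies $\mathrm{LTC}(D)$ and makes the control free, as in Example 1.1. It does so simultaneously in all problems with a compact invariant set and a cost equicontinuous in the state.

The first case occurs for some sets that generate a group of Hausdorff dimension zero, and the second for some sets of dimension one. For continuous costs that ignore the control, on a compact invariant set, two incommensurable shifts are enough (Proposition 4.5).

Earlier work on general means gives conditions on the system for a limit value to exist [11, 14], extending the Cesàro case [13]. Other work transfers convergence from Cesàro or Abel means to further classes of means [8, 17]. I have not found the present question in that literature. The case $D=\mathbb R_+$ also yields to the classical proof of the uniform convergence theorem for slowly varying functions [4], so the interest lies in null sets.

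The closest work is in harmonic analysis. On the circle, sets carrying no Cramér measure are called weak Dirichlet sets. Host, Méla and Parreau [7] relate them to absolutely convergent trigonometric series and to quasi-invariance groups of singular measures. Alsmeyer [2] studies the group of shifts under which the laws of a random walk become invariant. Badea and Grivaux [3] characterize Kazhdan sets of abelian groups, a notion that concerns almost invariant vectors in Hilbert space. Rudin [15] constructed invariant means on $L^\infty$ of the circle other than the integral. We borrow several classical devices from this area and credit them where they are used.

Section 2 fixes the setting. Section 3 studies $TV_s$ and shows that one scalar control problem detects the LTC. Section 4 states the main result and its consequences, and Section 5 proves it. Section 6 treats arbitrary sets of shifts. The Appendix constructs a very small sufficient set.

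## 2 Preliminaries

All problems $\mathcal J=\langle U,g,f\rangle$ satisfy the assumptions of [11]:

- $g$ is bounded and Borel;
- $f$ is Borel, and $L$-Lipschitz in $y$ uniformly in $u$;
- $\|f(y,u)\|\le a(1+\|y\|)$ for some $a>0$.

A cost specified only on an invariant set is extended by $0$. We write $|E|$ for Lebesgue measure on $\mathbb R$ or on $\mathbb T=\mathbb R/\mathbb Z$, and $\|m\|$ for the total mass of the variation of a signed measure $m$. Sets of shifts are nonempty.

**Shifts.** We regard evaluations as measures on $\mathbb R$, and denote by $\tau_s\theta$ the image of $\theta$ under $t\mapsto t+s$. Put
$$V^*=\sup_{\theta\in\Delta(\mathbb R_+)}\ \inf_{s\ge0}V_{\tau_s\theta}.$$

**Theorem A** ([11, Theorem 4.1]). *If $(\theta^k)$ satisfies the LTC and $\{V_{\theta^k}\}$ is totally bounded for the uniform norm, then $V_{\theta^k}\to V^*$ uniformly.*

**Definition 2.1.** A set $D\subset\mathbb R_+$ is **sufficient** if Theorem A remains true, for all problems, with $\mathrm{LTC}(D)$ in place of the LTC.

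**General limit value.** A problem has general limit value $V$ on an invariant set $Y$ if $V_{\theta^k}\to V$ uniformly on $Y$ for every sequence satisfying the LTC.

**Regular problems.** A problem is *regular* on a compact invariant set $Y$ if there is a nondecreasing $\omega$ with $\omega(0+)=0$ such that
$$|g(y,u)-g(z,u)|\le\omega(\|y-z\|)\qquad(y,z\in Y,\ u\in U).$$
This holds whenever $U$ is compact and $g$ is continuous. The function $\underline g(y)=\inf_u g(y,u)$ then has the same modulus on $Y$. The *free-control value* is
$$W_T(y_0)=\inf_u\frac1T\int_0^T\underline g\big(y(t,u,y_0)\big)\,dt .$$
Here the controller steers as he likes, but is always charged for the cheapest control.

**Cramér measures.** For $\nu\in\Delta(\mathbb R_+)$, put
$$\hat\nu(\xi)=\int e^{is\xi}\,d\nu(s),\qquad \psi_\nu(\xi)=\int(1-\cos s\xi)\,d\nu(s).$$
We call $\nu$ a *Cramér measure* if $\limsup_{\xi\to\infty}|\hat\nu(\xi)|<1$. A Borel set $D$ *carries* $\nu$ if $\nu(D)=1$.

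**Example 2.2.** A Borel set of positive Lebesgue measure carries a Cramér measure, by the Riemann–Lebesgue lemma. A countable set carries none, because the Fourier transform of an atomic measure is almost periodic.

## 3 On the $s$-total variation

**Remark 3.1.** The measure $\theta-\tau_{-s}\theta$ has total mass zero and is nonpositive on $(-\infty,0)$. Its Hahn decomposition therefore gives
$$TV_s(\theta)=\tfrac12\|\theta-\tau_s\theta\|.$$
We use this formula to define $TV_s$ for all real $s$. It has the following consequences.

(a) The map $s\mapsto TV_s(\theta)$ is even, subadditive and bounded by $1$. So $\{s:TV_s(\theta^k)\to0\}$ is a group, and the LTC is equivalent to $\overline{TV}_1(\theta^k)\to0$.

(b) $TV_s(\theta)$ is lower semicontinuous in $s$, and in $\theta$ for weak convergence. Indeed, the norm is a supremum over continuous test functions with compact support.

(c) Convolution with a probability does not increase $TV_s$. With (b), this gives $TV_s(\theta*\bar\theta_\varepsilon)\to TV_s(\theta)$ as $\varepsilon\to0$.

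**Lemma 3.2.** *Let $z$ be locally absolutely continuous on $\mathbb R_+$, and let $h$ be Borel with $h=z'$ almost everywhere. If $|z|,|h|\le b$, then $|\int h\,d\theta|\le4b\,\overline{TV}_1(\theta)$ for every evaluation $\theta$.*

**Proof.** We have $\|\theta-\theta*\bar\theta_1\|\le2\overline{TV}_1(\theta)$. Moreover,
$$\Big|\int h\,d(\theta*\bar\theta_1)\Big|=\Big|\int\big(z(t+1)-z(t)\big)\,d\theta(t)\Big|\le2b\,TV_1(\theta).\qquad\square$$

The next result shows that the LTC is necessary in Theorem A. It is in the spirit of Lorentz's characterization of strongly regular summation methods [12], but one smooth problem serves as a test for all sequences.

**Proposition 3.3.** *Let $d=1$, $U=[-1,1]$, $f(y,u)=u$ and $g(y,u)=u\cos y$. Then $\{V_\theta:\theta\in\Delta(\mathbb R_+)\}$ is totally bounded, $V^*=0$, and*
$$\tfrac16\,\overline{TV}_1(\theta)\le\|V_\theta\|_\infty\le4\,\overline{TV}_1(\theta)\qquad\text{for all }\theta .$$

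**Proof.** The functions $V_\theta$ are $2\pi$-periodic, $1$-Lipschitz and bounded by $1$, so they form a totally bounded family. The upper bound is Lemma 3.2 with $z=\sin y$. Theorem A, applied to $(\bar\theta_k)$, then gives $V^*=0$.

For the lower bound, let $\kappa(t)=e^t\mathbf 1_{t<0}$, $\rho=\theta*\kappa$ and $m=\theta-\rho$. In the sense of distributions $\kappa'=\kappa-\delta_0$, so $\rho'=-m$. Hence $\|\rho-\tau_s\rho\|\le s\|m\|$ for $s\ge0$, and
$$2TV_s(\theta)\le2\|m\|+\|\rho-\tau_s\rho\|\le3\|m\|\qquad(0\le s\le1).$$
The measure $m$ has total mass zero and is nonpositive on $(-\infty,0)$. So some Borel set $P\subset\mathbb R_+$ satisfies $m(P)=\|m\|/2\ge\overline{TV}_1(\theta)/3$.

Define
$$w=-\tfrac12\mathbf 1_P,\qquad z(t)=\int_0^\infty e^{-r}w(t-r)\,dr,\qquad u(t)=\frac{w(t)-z(t)}{\sqrt{1-z(t)^2}} .$$
Both $w$ and $z$ take values in $[-\frac12,0]$, so $|u|\le1$. Since $z(0)=0$ and $z'=w-z$ almost everywhere, the trajectory of $u$ from $0$ is $\arcsin z$. Its running cost equals $w(t)-z(t)$ at every $t\ge 0$. Therefore
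$$V_\theta(0)\le\int(w-z)\,d\theta=\int w\,dm=-\tfrac12m(P)\le-\tfrac16\overline{TV}_1(\theta).\qquad\square$$

Together with Theorem A, this gives the following.

**Corollary 3.4.** *A set $D$ is sufficient if and only if $\mathrm{LTC}(D)$ implies the LTC.*

Although $TV_s$ is an $L^1$ quantity, it has a spectral representation. The proof uses the standard reduction to level sets, familiar from Cheeger-type inequalities.

**Lemma 3.5.** *If $\theta$ has a density, there is a positive measure $\Pi$ on $(0,\infty)$, finite on each $[a,\infty)$ with $a>0$, such that*
$$TV_s(\theta)=\int(1-\cos s\xi)\,d\Pi(\xi)\qquad\text{for all }s .$$

**Proof.** Let $\varphi$ be the density. For $r>0$, let $\chi_r$ be the indicator of $\{\varphi>r\}$, a set of finite measure. Then
$$|\varphi(t)-\varphi(t-s)|=\int_0^\infty|\chi_r(t)-\chi_r(t-s)|^2\,dr .$$
Integrate in $t$ and apply Plancherel's theorem for each $r$. This gives the formula, where $\Pi$ has density $\frac1\pi\int_0^\infty|\hat\chi_r(\xi)|^2dr$. Integrating the formula over $s\in[0,1]$ gives $\int(1-\frac{\sin\xi}\xi)\,d\Pi\le1$, which proves the finiteness. $\square$

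We shall also use two elementary and classical facts on Cramér's condition.

**Lemma 3.6.** *Let $\nu\in\Delta(\mathbb R_+)$.*

*(a) If $\nu$ is a Cramér measure, there is $c>0$ with $\psi_\nu(\xi)\ge c\min(1,\xi^2)$ for all $\xi>0$.*

*(b) Otherwise, $\liminf_{j\to\infty}\psi_\nu(2\pi j)=0$, where $j$ runs over the integers.*

**Proof.** (a) The function $\psi_\nu$ is continuous and has a positive lower limit at infinity. It has no zero $\xi>0$, since this would give $\hat\nu(n\xi)=1$ for all integers $n$. Finally, Fatou's lemma gives $\liminf_{\xi\to0}\psi_\nu(\xi)/\xi^2\ge\frac12\int s^2d\nu>0$.

(b) Choose $\xi_n\to\infty$ such that $\hat\nu(2\pi\xi_n)\to\zeta$ with $|\zeta|=1$, and such that the fractional parts of $\xi_n$ converge to some $x$. Then $e^{2\pi i\xi_ns}\to\zeta$ in $L^2(\nu)$. With $j_n=\lfloor\xi_n\rfloor$, it follows that $e^{2\pi ij_ns}\to\zeta e^{-2\pi ixs}$ in $L^2(\nu)$. Now
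$$2\psi_\nu\big(2\pi(j_m-j_n)\big)=\|e^{2\pi ij_ms}-e^{2\pi ij_ns}\|^2_{L^2(\nu)} .$$
Let $m\to\infty$, then $n\to\infty$. $\square$

## 4 Main Result

**Theorem 4.1.** *An $F_\sigma$ set $D\subset\mathbb R_+$ is sufficient if and only if it carries a Cramér measure. More precisely:*

*(i) For every Cramér measure $\nu$ there is a constant $C_\nu$ such that*
$$\overline{TV}_1(\theta)\le C_\nu\int TV_s(\theta)\,d\nu(s)\qquad\text{for all }\theta\in\Delta(\mathbb R_+).$$
*Every Borel set carrying $\nu$ is sufficient.*

*(ii) Suppose that $D$ is $F_\sigma$ and carries no Cramér measure. Then there are finite unions of intervals $E_k\subset[0,k)$, with $0<|E_k|\le e^{-k^2}$, whose uniform laws $\theta^k$ satisfy $\mathrm{LTC}(D)$ but not the LTC. For every problem that is regular on a compact invariant set $Y$, this same sequence satisfies*
$$\sup_{Y}|V_{\theta^k}-W_k|\longrightarrow0 .$$

**Remark 4.2.** (a) By Example 2.2, $[0,1]$ is sufficient. So the pointwise condition LTC′ of [11, Section 6], which is $\mathrm{LTC}(\mathbb R_+)$, is equivalent to the LTC. No countable set is sufficient.

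(b) A $\sigma$-compact subset of $\mathbb T$ is weak Dirichlet if and only if some series $\sum r_j\cos(2\pi js+\phi_j)$ with $\sum|r_j|=\infty$ converges absolutely at each of its points [7]. In view of Lemma 3.6, an $F_\sigma$ set $D$ is thus sufficient exactly when absolute convergence of such a series on $D$ forces $\sum|r_j|<\infty$.

For bounded $D$, let $N_D(\delta)$ be the least number of closed intervals of length $\delta$ that cover $D$.

**Corollary 4.3.**

*(a) If $D$ is bounded and $\liminf_{\delta\to0}N_D(\delta)/\log(1/\delta)=0$, then $D$ is not sufficient.*

*(b) There is a sufficient compact set $D\subset[0,1]$ with $N_D(\delta)=O(\log(1/\delta))$. It generates a group of Hausdorff dimension $0$.*

*(c) There is a compact set of Hausdorff dimension $1$ that is not sufficient.*

**Proof.** Parts (a) and (c) combine Theorem 4.1 with classical arguments on thin sets (cf. [9]).

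(a) Passing to the closure, we may assume $D$ compact. Fix an integer $Q\ge2$, and choose $\delta$ such that $N=N_D(\delta)$ satisfies $Q^N\delta\le1/Q$. Apply Dirichlet's theorem to the centres $s_1,\dots,s_N$ of a cover. It gives an integer $1\le q\le Q^N$ with $\operatorname{dist}(qs_i,\mathbb Z)\le1/Q$ for all $i$. Hence $\operatorname{dist}(qs,\mathbb Z)\le2/Q$ on $D$. As $Q$ is arbitrary, Lemma 3.6(a) shows that $D$ carries no Cramér measure.

(b) The Appendix constructs a compact set of this size that carries a Cramér measure. The sums of $r$ elements of $D\cup(-D)$ are covered by $O(\log^r(1/\delta))$ intervals of length $r\delta$. So they form a set of dimension $0$, for each $r$.

(c) Take the numbers in $[0,1]$ with a binary expansion that vanishes at all positions in $\bigcup_n(n^3,n^3+n]$. The free positions have density one, so this compact set has dimension one. On it, $\operatorname{dist}(2^{n^3}s,\mathbb Z)\le2^{-n}$, so it carries no Cramér measure. $\square$

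The failure in Theorem 4.1(ii) affects every system on a compact invariant set that can either rest at some state or leave it.

**Corollary 4.4.** *Let $D$ and $(\theta^k)$ be as in Theorem 4.1(ii). Suppose that $f$ has a compact invariant set $Y$, and that $f(y_0,u_0)=0\ne f(y_0,u_1)$ for some $y_0\in Y$ and $u_0,u_1\in U$. Then some cost makes the problem regular with general limit value $0$ on $Y$, while $\limsup_kV_{\theta^k}(y_0)<0$.*

**Proof.** Put $p=f(y_0,u_1)$ and $g=-\langle p,f\rangle$ on $Y\times U$. Lemma 3.2 with $z=-\langle p,y\rangle$ shows that the general limit value is $0$. Resting at $y_0$ gives $W_k(y_0)\le-\|p\|^2$. $\square$

Far fewer shifts are needed if the cost is continuous and ignores the control. This is the situation of the compact nonexpansive problems in [11, Corollary 4.7].

**Proposition 4.5.** *For any $D\subset\mathbb R_+$, the following are equivalent.*

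*(a) $D$ is not contained in $a\mathbb Z$ for any $a>0$.*

*(b) Whenever a problem is regular on a compact invariant set $Y$, has a cost independent of $u$, and has a general limit value $V$ on $Y$, the condition $\mathrm{LTC}(D)$ implies $V_{\theta^k}\to V$ uniformly on $Y$.*

**Proof.** Assume (a), so that the group $G$ generated by $D$ is dense. Let $M=\sup_{Y\times U}\|f\|$. Fix $T,\delta>0$ and a finite set $F\subset G\cap[0,T]$ that is $\delta$-dense in $[0,T]$. For any trajectory in $Y$ and any $s\in[0,T]$,
$$\Big|\int\big(g(y(t+s))-g(y(t))\big)\,d\theta^k(t)\Big|\le\omega(M\delta)+2\|g\|_\infty\max_{r\in F}TV_r(\theta^k).$$
Average over $s$, let $k\to\infty$, and then let $\delta\to0$. This gives $\sup_Y|V_{\theta^k}-V_{\theta^k*\bar\theta_T}|\to0$ for each $T$. The same then holds with $T=T_k$ tending to infinity slowly enough. Since $\overline{TV}_1(\theta^k*\bar\theta_{T_k})\le1/T_k$, we obtain (b).

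If $D\subset a\mathbb Z$, take $y'=(2\pi i/a)y$ on the unit circle and $g=\operatorname{Re}y$. The general limit value is $0$ by Lemma 3.2. The uniform laws on $\{a,2a,\dots,ka\}$ satisfy $\mathrm{LTC}(D)$ and give $V_{\theta^k}(1)=1$. $\square$

Neither hypothesis on the cost can be removed from (b). In the next two examples, $D$, $E_k$ and $\theta^k$ are as in Theorem 4.1(ii).

**Counter-example 4.6** (a smooth cost depending on the control). In Example 1.1, convexity gives $g\ge\frac12+(u-y)$, and $u-y=y'$ almost everywhere. Lemma 3.2 and the constant control $\frac12$ yield
$$\tfrac12-4\overline{TV}_1(\theta)\le V_\theta\le\tfrac12+\int e^{-t}d\theta(t)\qquad\text{on }[0,1].$$
Since $\theta([0,S))\le TV_S(\theta)$, the general limit value is $\frac12$. On the other hand, $\underline g=(1-y)^2$ and $0\le W_k\le1/(2k)$. So $V_{\theta^k}\to0$ uniformly on $[0,1]$.

**Counter-example 4.7** (a Borel cost, without control). Consider the rotation $y'=2\pi iy$ on the unit circle. Let $g$ be the indicator of $\{e^{2\pi it}:t\in\bigcup_kE_k\}$. By Lemma 3.2 the general limit value is the mean of $g$, which is at most $\sum_ke^{-k^2}<\frac12$. Yet $V_{\theta^k}(1)=1$ for all $k$.

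## 5 Proof of main result: Theorem 4.1

Part (i) follows from the spectral representation. For Part (ii) we first construct very small subsets of the circle that are almost invariant under a compact set of shifts. We then turn these sets into evaluations.

### 5.1 Proof for Part (i)

Let $c$ be given by Lemma 3.6(a), and put $C_\nu=2/c$. For $t\in[0,1]$ and $\xi>0$,
$$1-\cos t\xi\le2\min(1,\xi^2)\le C_\nu\int(1-\cos s\xi)\,d\nu(s).$$
Integrate this against the measure $\Pi$ that Lemma 3.5 associates with $\theta*\bar\theta_\varepsilon$. By Tonelli's theorem and Remark 3.1(c),
$$TV_t(\theta*\bar\theta_\varepsilon)\le C_\nu\int TV_s(\theta*\bar\theta_\varepsilon)\,d\nu(s)\le C_\nu\int TV_s(\theta)\,d\nu(s).$$
Letting $\varepsilon\to0$ and taking the supremum over $t$ gives the inequality.

If $D$ carries $\nu$, dominated convergence now shows that $\mathrm{LTC}(D)$ implies the LTC. So $D$ is sufficient. $\square$

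### 5.2 Small almost invariant sets

**Proposition 5.1.** *Let $K\subset\mathbb R_+$ be a nonempty compact set carrying no Cramér measure, and let $0<\eta<1$. There is a finite union of arcs $A\subset\mathbb T$ such that*
$$0<|A|\le\eta\qquad\text{and}\qquad|A\,\triangle\,(A-s)|\le\eta|A|\quad\text{for all }s\in K .$$

The use of level sets of a random function to obtain almost invariant sets goes back to Connes and Weiss [5]. We use random signs in place of Gaussian variables, which keeps the estimate uniform on $K$.

**Proof.** Choose an integer $m$ with $(24/25)^m\le\eta$, and put $\delta=\eta\,100^{-m}/(22m)$.

*Step 1: frequencies.* There is a finitely supported probability $(p_j)_{j\ge1}$ such that
$$\sum_jp_j(1-\cos2\pi js)<\delta^3\qquad\text{for all }s\in K.\tag{5.1}$$
Suppose not. Then the convex hull in $C(K)$ of the functions $1-\cos2\pi js$ misses the open convex set $\{h:\max h<\delta^3\}$. By the Hahn–Banach theorem, a nonzero measure $\nu$ on $K$ separates the two sets. It is bounded above on the second set, so it is positive, and we normalize it to be a probability. Then $\psi_\nu(2\pi j)\ge\delta^3$ for all $j\ge1$. By Lemma 3.6(b), $\nu$ is a Cramér measure, a contradiction.

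*Step 2: an almost invariant function.* For signs $\epsilon_j=\pm1$, put
$$X(t)=\sum_j\epsilon_j\sqrt{2p_j}\,\cos2\pi jt\qquad(t\in\mathbb T).$$
For every choice of signs, $\int X=0$ and $\int X^2=1$. By (5.1),
$$\int\big(X(t+s)-X(t)\big)^2dt=2\sum_jp_j(1-\cos2\pi js)\le2\delta^3\qquad(s\in K).\tag{5.2}$$
For independent fair signs,
$$\mathbb E\,X(t)^4\le3\Big(\sum_j2p_j\cos^22\pi jt\Big)^2\le6\sum_j2p_j\cos^22\pi jt .$$
So we can fix the signs with $\int X^4\le6$. Hölder's inequality gives $1\le(\int|X|)^{2/3}(\int X^4)^{1/3}$, whence $\int|X|>2/5$. Therefore $\int X^+=\int X^->1/5$.

*Step 3: a set of intermediate size.* By Fubini's theorem there is $\lambda\in[0,\frac1{10}]$ such that $\{|X-\lambda|\le\delta\}$ has measure at most $20\delta$. Let $B=\{X>\lambda\}$, a finite union of arcs. The Cauchy–Schwarz inequality gives
$$\tfrac15\le\int X^+\le\tfrac1{10}+|B|^{1/2},\qquad\tfrac15\le\int X^-\le(1-|B|)^{1/2}.$$
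Thus $\frac1{100}\le|B|\le\frac{24}{25}$.

If exactly one of $t$ and $t+s$ lies in $B$, then $|X(t)-\lambda|\le\delta$ or $|X(t+s)-X(t)|>\delta$. By (5.2) and Chebyshev's inequality,
$$|B\,\triangle\,(B-s)|\le22\delta\qquad(s\in K).$$

*Step 4: a small set.* For any Borel set $H\subset\mathbb T$, the function $r\mapsto|H\cap(B+r)|$ is continuous and has mean $|H||B|$. It therefore takes that value. By induction, some intersection $A$ of $m$ translates of $B$ has $|A|=|B|^m\in[100^{-m},\eta]$. For $s\in K$,
$$|A\,\triangle\,(A-s)|\le22m\delta=\eta\,100^{-m}\le\eta|A|.\qquad\square$$

### 5.3 Proof for Part (ii)

*The evaluations.* Write $D$ as an increasing union of nonempty compact sets $K_k$. The dilated set $kK_k$ carries no Cramér measure. Apply Proposition 5.1 to it with $\eta_k=e^{-k^2}/k$, and call the resulting set $A_k$. Define
$$E_k=\{t\in[0,k):\ kt\bmod1\in A_k\},$$
and let $\theta^k$ be the uniform law on $E_k$. Then $0<|E_k|=k|A_k|\le e^{-k^2}$. Each cell $I_j=[j/k,(j+1)/k)$, for $0\le j<k^2$, has mass $k^{-2}$ under both $\theta^k$ and $\bar\theta_k$.

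For $s\in K_k$,
$$TV_s(\theta^k)=\theta^k\{t:t+s\notin E_k\}\le\frac{|A_k\setminus(A_k-ks)|}{|A_k|}+\theta^k\big([k-s,k)\big)\le\eta_k+\frac{ks+1}{k^2}.$$
So $\mathrm{LTC}(D)$ holds. On the other hand, Fubini's theorem gives
$$\int_0^1TV_s(\theta^k)\,ds\ge\int_0^1\big(1-\theta^k(E_k+s)\big)\,ds\ge1-|E_k| .$$
So the LTC fails, and $D$ is not sufficient by Corollary 3.4.

*The values.* Consider a problem that is regular on $Y$. Let $M=\sup_{Y\times U}\|f\|$, and fix $y_0\in Y$. Along any trajectory, $\underline g(y(t))$ oscillates by at most $\omega(M/k)$ on each cell. Since $g\ge\underline g$, we get
$$V_{\theta^k}(y_0)\ge W_k(y_0)-\omega(M/k).$$

Conversely, let $u$ be any control, with trajectory $y$. Choose $a_j\in U$ such that
$$g(y(j/k),a_j)\le\underline g(y(j/k))+1/k .$$
Let $v=a_j$ on $E_k\cap I_j$ and $v=u$ outside $E_k$. Let $z$ be the trajectory of $v$ from $y_0$. Then
$$\|z(t)-y(t)\|\le2M|E_k|+L\int_0^t\|z(r)-y(r)\|\,dr .$$
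By Gronwall's lemma, $\|z-y\|\le r_k:=2Me^{Lk-k^2}$ on $[0,k]$. Hence, for $t\in E_k\cap I_j$,
$$g(z(t),v(t))\le\underline g(y(j/k))+1/k+\omega(r_k+M/k).$$
Integrate against $\theta^k$. The resulting sum $k^{-2}\sum_j\underline g(y(j/k))$ is within $\omega(M/k)$ of $\frac1k\int_0^k\underline g(y(t))\,dt$. Taking the infimum over $u$ gives
$$V_{\theta^k}(y_0)\le W_k(y_0)+1/k+2\,\omega(r_k+M/k).$$
Both error terms tend to $0$ and do not depend on $y_0$. $\square$

## 6 Discussion on arbitrary sets of shifts

Without any regularity of $D$, there is still an exact criterion. It is stated in terms of frequencies.

**Theorem 6.1.** *A set $D\subset\mathbb R_+$ fails to be sufficient if and only if there are probability measures $\sigma_k$ on $[1,\infty)$ such that*
$$\int(1-\cos s\xi)\,d\sigma_k(\xi)\longrightarrow0\qquad\text{for each }s\in D.\tag{6.1}$$

Condition (6.1) is a real-line analogue of containment in one of the statistically characterized subgroups of [6].

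**Proof.** Suppose that $D$ is not sufficient. Take a sequence satisfying $\mathrm{LTC}(D)$ but not the LTC. Pass to a subsequence and smooth as in Remark 3.1(c). We may then assume that each $\theta^k$ has a density, and that $TV_{t_k}(\theta^k)\ge c>0$ for some $t_k\in[0,1]$. Let $\Pi_k$ be given by Lemma 3.5, and fix an integer $N$ with $N^2\ge3/c$.

For $0<\xi\le1/N$,
$$1-\cos t_k\xi\le\frac{\xi^2}2\le\frac3{2N^2}(1-\cos N\xi).$$
Since $TV_N(\theta^k)\le1$, these frequencies contribute at most $c/2$ to $TV_{t_k}(\theta^k)$. Hence $\Pi_k([1/N,\infty))\ge c/4$.

Normalize the restriction of $\Pi_k$ to $[1/N,\infty)$, and let $\sigma_k$ be its image under $\xi\mapsto N\xi$. Since $1-\cos Nx\le N^2(1-\cos x)$, the integral in (6.1) is at most $4N^2c^{-1}TV_s(\theta^k)$. This proves (6.1).

Conversely, assume (6.1). By truncating and rounding, we can replace $\sigma_k$ by a finitely supported probability $\sum_jp_j\delta_{\xi_j}$ on $[1,\infty)$, changing the integrals by at most $1/k$ for $s\le k$.

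Fix $k$. For each $j$, choose a multiple $\ell_j\ge k$ of $2\pi/\xi_j$. Choose disjoint intervals $J_j=[a_j,a_j+\ell_j+8]$ in $\mathbb R_+$. Put $h(t)=\cos\xi_j(t-a_j)$ on $J_j$, and $h=0$ elsewhere. Let $\theta^k$ have density $p_j(1-h)/\ell_j$ on each $[a_j,a_j+\ell_j]$, and $0$ elsewhere. Comparing each block with its own shift gives, for $s\ge0$,
$$TV_s(\theta^k)\le\sum_jp_j\Big|\sin\frac{s\xi_j}2\Big|+\frac{2s}k\le\Big(\frac12\sum_jp_j(1-\cos s\xi_j)\Big)^{1/2}+\frac{2s}k .$$
So $\mathrm{LTC}(D)$ holds.

However, $\int h\,d\theta^k=-\frac12$, whereas $|\int h\,d(\theta^k*\bar\theta_8)|\le\frac14$ because $\xi_j\ge1$. Thus $\overline{TV}_8(\theta^k)\ge\frac18$, and the LTC fails. $\square$

Finally, the $F_\sigma$ hypothesis of Theorem 4.1 cannot be replaced by $G_\delta$. The construction is modelled on the ideal $\mathrm{Fin}\times\mathrm{Fin}$, which no $F_\sigma$ set separates from its dual filter (cf. [10]).

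**Counter-example 6.2.** *There is a sufficient $G_\delta$ set that carries no Cramér measure.*

*Construction.* Let $\Omega=\prod_{j\ge1}\{0,\dots,j\}$ and $\pi(x)=\sum_jx_j/(j+1)!$. This factorial expansion maps $\Omega$ continuously onto $[0,1]$. On the sequences that are neither eventually zero nor eventually maximal, it is a homeomorphism onto the irrationals of $[0,1]$. Moreover,
$$x_j=0\ \Longrightarrow\ \operatorname{dist}(j!\,\pi(x),\mathbb Z)\le\frac1{j+1}.\tag{6.2}$$

Give each position $j$ a colour $c(j)\in\{0,1,2,\dots\}$, using every colour infinitely often. Let $r_j(x)$ be the number of positions $i<j$ with $c(i)=0$ and $x_i\ne0$. Define
$$\Gamma=\{x:\ r_j(x)\to\infty,\text{ and }x_j=0\text{ whenever }1\le c(j)\le r_j(x)\},$$
$$\Omega_n=\{x:\ x_j=0\text{ whenever }c(j)>n\},$$
$$D=\pi(\Gamma)\cup\bigcup_{n\ge1}\big(n+\pi(\Omega_n)\big).$$
The set $\Gamma$ is a nonempty $G_\delta$. Its elements have infinitely many zero digits and infinitely many nonzero digits, so $\pi(\Gamma)$ is $G_\delta$. The union over $n$ is closed. Hence $D$ is $G_\delta$. It contains every positive integer.

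*$D$ carries no Cramér measure.* Fix $n\ge1$. Each $s\in D\cap[0,n)$ is an integer plus $\pi(x)$, where $x_j=0$ for all large $j$ of colour $n$. By (6.2), $\cos(2\pi j!s)\to1$ along these $j$. So every $\nu$ carried by $D$ satisfies
$$\liminf_{\xi\to\infty}\psi_\nu(\xi)\le2\nu([n,\infty)).$$
The right side tends to $0$ as $n\to\infty$.

*$D$ is sufficient.* Let $(\theta^k)$ satisfy $\mathrm{LTC}(D)$, and fix $\varepsilon>0$. By Remark 3.1(b), the sets
$$F_N=\{x\in\Omega:\ TV_{\pi(x)}(\theta^k)\le\varepsilon\text{ for all }k\ge N\}$$
are closed. They cover $\Gamma$. By Baire's theorem in $\Gamma$, there are $N$ and a word $w$, of length $\ell\ge1$, whose cylinder $[w]$ satisfies $\emptyset\ne\Gamma\cap[w]\subset F_N$.

Choose $n\ge\max(\ell,c(1),\dots,c(\ell))$, and put
$$Z=\{x\in[w]:\ x_j=0\text{ whenever }j>\ell\text{ and }c(j)\le n\}.$$
Every $x\in Z$ is a limit of points of $\Gamma\cap[w]$. To see this, keep the first $m\ge\ell$ digits of $x$, then write $1$ at the positions of colour $0$ and $0$ elsewhere. The result lies in $\Gamma$, because $w$ is a prefix of an element of $\Gamma$ and $r_j(x)\le\ell\le n$ for all $j$. Thus $Z\subset F_N$.

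Write any $t\in[0,1]$ as $t'+t''$, where $t'$ collects the digits of colour at most $n$, and $t''$ the others. Then $t'=(n+t')-n$ is a difference of two elements of $D$. The digits of $t''$ lie beyond position $\ell$, so $t''$ is a difference of two elements of $\pi(Z)$. Subadditivity gives $\limsup_kTV_t(\theta^k)\le2\varepsilon$.

As $\varepsilon$ is arbitrary, $\mathrm{LTC}([0,1])$ holds. The LTC follows from Remark 4.2(a). $\square$

## 7 Appendix

**Construction for Corollary 4.3(b).** Rudin [16] showed that a compact set independent over $\mathbb Q$ can carry a measure whose Fourier transform vanishes at infinity. To reach logarithmic size we use, at every scale, the fact that logarithmically many random shifts have a spectral gap, as in the Alon–Roichman theorem [1].

Let $M_n=2^{m(n)}$ be the least power of $2$ with $M_n\ge32n$. Take independent random variables $U_{n,v}$, uniform on $[0,1]$, for $n\ge1$ and $v\in\{0,1\}^{m(n)}$. For $x\in\{0,1\}^{\mathbb N}$, put
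$$S(x)=\sum_{n\ge1}2^{-n}\,U_{n,(x_1,\dots,x_{m(n)})}.$$
The map $S$ is continuous, so its range $D\subset[0,1]$ is compact. Sequences with the same first $m(n)$ digits have images within $2^{-n}$ of each other. Hence $N_D(2^{-n})\le M_n\le64n$.

Let $\nu$ be the image under $S$ of the fair coin-tossing measure. For $\xi\in[2^{n+3},2^{n+4}]$, write
$$\operatorname{Re}\hat\nu(\xi)=\frac1{M_n}\sum_{v}\operatorname{Re}\big(c_v\,e^{i\xi2^{-n}U_{n,v}}\big),$$
where $|c_v|\le1$ and $c_v$ depends only on the variables of levels other than $n$. Conditionally on those variables, the summands are independent and lie in $[-1,1]$. Their means are at most $2/(\xi2^{-n})\le\frac14$. Hoeffding's inequality gives
$$\mathbb P\big(\operatorname{Re}\hat\nu(\xi)>\tfrac12\big)\le e^{-M_n/32}\le e^{-n}.$$

The interval $[2^{n+3},2^{n+4}]$ contains $2^{n+5}+1$ points of $\frac14\mathbb Z$, and $\sum_n(2^{n+5}+1)e^{-n}<\infty$. By the Borel–Cantelli lemma, almost surely $\operatorname{Re}\hat\nu\le\frac12$ at all large points of $\frac14\mathbb Z$. Since $\hat\nu$ is $1$-Lipschitz, $\psi_\nu(\xi)\ge\frac14$ for all large $\xi$. By Lemma 3.6(b), $\nu$ is a Cramér measure. $\square$
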